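\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{mathrsfs}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\def\Pb{\mathbf{P}}
\def\Qb{\mathbf{Q}}
\def\Rb{\mathbf{R}}
\def\Ex{\mathbf{E}}
\def\RR{\mathbb{R}}
\def\dd{{\rm d}}
\def\KL{{\rm KL}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\osc}{osc}
\def\qed{\hfill$\square$\medskip}

\begin{document}
\title{On the Goodness-of-Fit Testing for Stationary Reversible Diffusions
with Unknown Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A process in $\RR^d$ is observed continuously on $[0,T]$. We test the
hypothesis that it is a stationary reversible diffusion with some locally
bounded trend and some continuous positive definite diffusion matrix. No bound
on the size or smoothness of the coefficients, or on the mixing time, is
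given. A Cram\'er-von Mises type test with an explicit threshold keeps its
level for every $d$ and every $T\ge10$. Among stationary ergodic It\^o
processes with nondegenerate noise and locally square integrable coefficients,
it is consistent against all that do not solve an autonomous equation in
detailed balance. The p-value of a second test decays at least at the
Kullback-Leibler rate between the alternative and the reversible model with
the same invariant law and diffusion matrix. This rate is the best possible
whenever that model satisfies the hypothesis. For $d\ge3$ the continuous record
is necessary: for some of these alternatives, no test based on a fixed finite
set of observation times has power above its level.
\end{abstract}

\section{Introduction}

Given i.i.d. observations and a family ${\cal F}$ of distribution functions, a
classical goodness of fit (GoF) statistic is the minimum Cram\'er-von Mises
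distance
$$
n\inf_{F\in{\cal F}}\int\bigl[\hat F_n(x)-F(x)\bigr]^2\,\dd H(x),
$$
where $\hat F_n$ is the empirical distribution function (EDF). It works for two
reasons. The EDF is close to the true $F$ uniformly in $F$, and this gives a
threshold. The alternatives of interest lie outside the weak closure of
${\cal F}$, and this gives consistency.

Kutoyants \cite{K} studied Cram\'er-von Mises statistics for a continuously
observed scalar ergodic diffusion
\begin{equation}\label{sde}
\dd X_t=S(X_t)\,\dd t+\sigma(X_t)\,\dd W_t,\qquad 0\le t\le T,
\end{equation}
with known $\sigma$ and a simple or parametric hypothesis on the trend $S$.
There the process is a diffusion under the alternative too. In the present work
the model \eqref{sde} itself is tested. The process takes values in $\RR^d$,
both coefficients are unknown, and we ask only the following.

\medskip
${\cal ES}$. {\it The function $S$ is measurable and locally bounded, the
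matrix $a=\sigma\sigma^*$ is continuous and positive definite, and the
solutions of \eqref{sde} do not explode.}

\medskip
${\cal RV}$. {\it The process is stationary, and $(X_0,X_t)$ has the same law
as $(X_t,X_0)$ for every $t$.}

\medskip\noindent
Let ${\cal P}$ be the set of laws of all such processes. The basic hypothesis
is
$$
\mathscr H_0:\quad\hbox{\it the law of the observed process belongs to }{\cal P}.
$$
For $d=1$ every stationary ergodic diffusion is reversible, so ${\cal P}$
contains all the stationary models of \cite{K}. In any dimension it contains
the stationary Langevin diffusions $\dd X_t=-\nabla V(X_t)\dd t+\dd W_t$ with
arbitrary smooth potential $V$.

The alternatives may have memory, hidden variables, stochastic volatility or an
irreversible trend. They are the laws $\Qb$ which satisfy the next condition.

\medskip
${\cal A}$. {\it The process $(X_t,t\in\RR)$ is stationary and ergodic, and
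$$
\dd X_t=\beta_t\,\dd t+A_t^{1/2}\,\dd W_t .
$$
Here $W$ is a Wiener process in the filtration of $X$, the vector $\beta_t$ and
the positive definite matrix $A_t$ are fixed measurable functionals of
$(X_{t+s},s\le0)$, and
$\Ex_\Qb(|\beta_0|^2+|A_0|^2)1_{\{|X_0|<R\}}<\infty$ for all $R$.}

\medskip\noindent
If the model has hidden variables, then $\beta_t$ is the conditional mean of
the trend given the observed past.

Let $\pi$ be the law of $X_0$ under $\Qb$. Suppose that there are measurable
functions $a$ and $S_*\in L^1_{\rm loc}(\pi)$ such that
\begin{equation}\label{db}
A_0=a(X_0)\quad\hbox{a.s.},\qquad \dv(a\pi)=2S_*\pi ,
\end{equation}
where the divergence is taken row by row in the sense of distributions. The
second equality is the relation of detailed balance. For $d=1$ it is the
familiar formula $S_*=(\sigma^2f)'/2f$, with $f$ the invariant density. We put
\begin{equation}\label{D}
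D(\Qb)=\frac12\,\Ex_\Qb\bigl|a(X_0)^{-1/2}\bigl(\beta_0-S_*(X_0)\bigr)\bigr|^2 .
\end{equation}
If there are no such functions, we put $D(\Qb)=\infty$. Thus $D(\Qb)=0$ exactly
when $X$ solves an equation \eqref{sde} with measurable coefficients in
detailed balance.

Let us recall what is known. Tests for the trend of a continuously observed
scalar diffusion are given in \cite{DK,NN,K,NZ,BR}. Restrictions which a
reversible diffusion imposes on sampled data are derived in \cite{HS,FRT}. The
nonparametric tests of the Markov property in \cite{AFJ,CH,ZSLY} are calibrated
asymptotically, under mixing conditions and conditions on smoothness or on the
rate of estimation. Some restriction is to be expected, because the Markov
property is a conditional independence. For i.i.d. data with densities, no test
of conditional independence which is valid without restrictions has nontrivial
power \cite{SP}. We know of no published test that keeps its level on the whole
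of ${\cal P}$ and is consistent against hidden variables in every dimension.

Both reasons behind the classical test fail for ${\cal P}$. The mixing time is
unbounded, so the EDF need not be close to its mean. Moreover, rapidly varying
coefficients can store a hidden variable in the last digits of $X_t$, so weak
limits of reversible diffusions need not be Markov. Oscillating trends appear
at the end of \cite{K} as alternatives which destroy uniform consistency. Here
they belong to the hypothesis, with all amplitudes and frequencies.

The goal of this work is to show that $\mathscr H_0$ can be tested in spite of
this, and with the optimal exponent. We prove the following.
\begin{itemize}
\item For every $d$, a minimum distance test with an explicit threshold has
level $\varepsilon$ on ${\cal P}$ for all $T\ge10$ (Proposition~\ref{P1}). It
is consistent against every $\Qb$ satisfying ${\cal A}$ with $D(\Qb)>0$
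(Proposition~\ref{P2}).
\item For every $d$, there is a p-value $p_T$, valid on ${\cal P}$, such that
$$
\limsup_{T\to\infty}T^{-1}\ln p_T\le-D(\Qb)\qquad\Qb\hbox{-a.s.}
$$
for all $\Qb$ satisfying ${\cal A}$. If $(a,S_*,\pi)$ in \eqref{db} defines a
member of ${\cal P}$, then the exponent cannot be improved, even by a test of
that one simple hypothesis against $\Qb$ (Proposition~\ref{P3}).
\item For $d\ge3$, a test based on a fixed finite set of times has only trivial
power against projections of reversible diffusions of higher dimension,
provided that the observed vector has a density (Proposition~\ref{P4}).
\end{itemize}

There are two main steps. First, the EDF of a reversible diffusion is with high
probability close to the distribution function of {\it some} member of
${\cal P}$, although perhaps not of the true one. Second, fine structure in the
coefficients can only slow a reversible diffusion down, so that its mean square
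displacement falls below its quadratic variation. Both quantities are
observable. We show that when they nearly agree, and the local covariance is
nondegenerate and varies slowly, no variable can be hidden in the position.

Several ingredients are borrowed. The change of measure by the square root of a
density is that of Donsker and Varadhan \cite{DV}, and the resolvent correctors
are those of Kipnis and Varadhan \cite{KV}. Lemma~\ref{L2} is a quantitative
form of Allard's constancy lemma \cite{Al}. Estimates of this kind underlie
\cite{DR} and its application to Dirichlet forms in \cite{EM}. The principle
that microstructure costs conductivity goes back to \cite{HaSh}. The optimal
test follows the method of types \cite{Ho,ZG}.

\section{GoF test based on EDF}

The quadratic variation of a continuous semimartingale can be computed from the
trajectory by a formula which does not depend on the law \cite{Ka}. Hence
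$A_t=\dd\langle X\rangle_t/\dd t$ is observed for almost all $t$. Under
$\mathscr H_0$ we have $A_t=a(X_t)$. We regard $Y_t=(X_t,A_t)$ as a point of a
Euclidean space and use the finite-dimensional EDFs of $Y$.

Let $\Phi_1,\Phi_2,\ldots$ be a list of all indicators
$1_{\{Y_{t_1}<y_1,\ldots,Y_{t_l}<y_l\}}$ with rational $t_i\ge0$ and rational
vectors $y_i$, the inequalities being coordinatewise. We order the list so that
$\Phi_j$ involves only times in $[0,j]$. Let
$\Psi_j=\tr(A_0)1_{\{|X_0|<j\}}$. For $T\ge10$ put
$$
k=\lceil\log_2T\rceil,\quad U=T-k,\quad U'=U-\tfrac12,\quad
\kappa(t)=\frac{\min(1,U-t)}{U'}\,1_{\{0\le t\le U\}}.
$$
Then $U'\ge T/2$ and $\kappa$ is a probability density. The empirical mean of a
functional $\Phi$ is
$$
\hat\Ex_T\Phi=\int_0^U\Phi(Y_{t+\cdot})\,\kappa(t)\,\dd t .
$$
For a law $\Pb$ we set
$$
m_j(\Pb)=\Bigl(\Ex_\Pb\Phi_j,\ \frac{\Ex_\Pb\Psi_j}{1+\Ex_\Pb\Psi_j}\Bigr)\in[0,1]^2 ,
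$$
and for $j\le k$ we define $\hat m_j$ in the same way with $\hat\Ex_T$ in place
of $\Ex_\Pb$. The statistic and the threshold are
$$
\Delta_T=T\inf_{\Pb\in{\cal P}}\sum_{j=1}^k2^{-j}\bigl|\hat m_j-m_j(\Pb)\bigr|^2,
\qquad c_\varepsilon(T)=4\ln\frac{TM_T}{\varepsilon}+16,
$$
where $M_T=\lceil T\rceil^{2k}$. The threshold is of order $\ln^2T$ and depends
only on $T$ and $\varepsilon$.

\begin{proposition}\label{P1}
For all $d\ge1$, $T\ge10$ and $\varepsilon\in(0,1)$, the test
$\psi_T=1_{\{\Delta_T>c_\varepsilon(T)\}}$ satisfies
$\sup_{\Pb\in{\cal P}}\Ex_\Pb\psi_T\le\varepsilon$.
\end{proposition}

We first collect some standard facts about a fixed $\Pb\in{\cal P}$. Let $\pi$
be its invariant law, write $\pi(u)=\int u\,\dd\pi$, and put
$$
Lu=\tfrac12\tr(a\nabla^2u)+S\cdot\nabla u,\qquad
\Gamma(u,v)=\nabla u\cdot a\nabla v,\qquad\Gamma(u)=\Gamma(u,u).
$$
Under ${\cal ES}$ the weak solution is unique and Markov \cite[Ch.~7, 10]{SV}.
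By ${\cal RV}$ its law on $[0,t]$ is invariant under time reversal, and its
semigroup $P_t$ is self-adjoint on $L^2(\pi)$.

Let ${\cal D}$ be the set of bounded functions $u$ which belong to
$W^{2,p}_{\rm loc}$ for all $p<\infty$ and have bounded $Lu$. These functions
are continuously differentiable, and It\^o's formula holds for them
\cite[Sect.~2.10]{Kr}. So they lie in the domain of the generator in
$L^2(\pi)$. The set ${\cal D}$ contains $C_c^\infty$ and is stable under
multiplication by $C_c^\infty$. For bounded measurable $g$ and $t>0$ we have
$$
J_tg:=\int_0^\infty e^{-s}P_{st}g\,\dd s\in{\cal D},\qquad J_tg-tLJ_tg=g .
$$
To see this, solve the equation in balls and pass to the limit by the interior
estimates \cite[Theorems 9.15, 9.11]{GT}.

Write $\delta_tu=u(X_t)-u(X_0)$. If $u\in{\cal D}$, then
$t^{-1}\Ex_\Pb(\delta_tu)^2$ tends, as $t\to0$, both to $\pi(\Gamma(u))$ and to
$-2\pi(uLu)$. By polarization and symmetry,
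\begin{equation}\label{ibp}
\pi\bigl(\Gamma(u,v)\bigr)=-2\pi(uLv),\qquad u,v\in{\cal D}.
\end{equation}
Below $\|\cdot\|$ is the total variation norm of a measure, $|\cdot|$ is the
Euclidean norm of a vector or matrix, $\KL$ is the relative entropy, and
$\osc F=\sup F-\inf F$.

The following lemma replaces the mixing condition. It says that a member of
${\cal P}$, conditioned on an event and averaged in time, is close to another
member of ${\cal P}$.

\begin{lemma}\label{L1}
Let $\Pb\in{\cal P}$, and let $B$ be an event with $\Pb(B)\ge e^{-H}$. Define a
law $\Rb$ by $\Ex_\Rb\Phi=\Ex_\Pb(\hat\Ex_T\Phi\,|\,B)$. For every
$\eta\in(0,1)$ there is $\Pb'\in{\cal P}$, with the same diffusion matrix as
$\Pb$, which has two properties. Its invariant law $\pi'$ is within $\eta$, in
total variation, of the law of $X_0$ under $\Rb$. For all $s\ge0$, $h>0$ and
bounded functionals $F$ of $(X_t,0\le t\le s+h)$,
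\begin{equation}\label{tilt}
\Ex_\Rb\bigl[F-\ln\Ex_{\Pb'}(e^F|{\cal F}_s)\bigr]\le
\frac{h(H+1+\ln T)}{U'}+\Bigl(\eta+\frac{s+h+1}{U'}\Bigr)\osc F ,
\end{equation}
where ${\cal F}_s=\sigma(X_t,0\le t\le s)$.
\end{lemma}

{\bf Proof.} Let $\tilde\Pb=(1-\eta/4)\Pb(\cdot|B)+(\eta/4)\Pb$, and let
$\rho_t$ be the law of $X_t$ under $\tilde\Pb$. The density of $\tilde\Pb$ with
respect to $\Pb$ lies in $[\eta/4,e^H]$. Hence
$$
\rho:=\int\rho_t\,\kappa(t)\,\dd t=r^2\pi,\qquad r>0,\quad \eta/4\le r^2\le e^H .
$$
Put $w=J_\tau r$, where $\tau$ will be small. Then $w$ is bounded above and
away from zero, and
$$
\frac{w(X_t)}{w(X_0)}\exp\Bigl\{-\int_0^t\frac{Lw}{w}(X_v)\,\dd v\Bigr\}
$$
is a martingale, bounded on bounded intervals. It is the density of a
nonexploding diffusion with matrix $a$ and locally bounded trend
$S+a\nabla\ln w$. Start this diffusion from $\pi'=w^2\pi/\pi(w^2)$ and call its
law $\Pb'$. On ${\cal F}_t$ the density $\dd\Pb'/\dd\Pb$ is proportional to
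$w(X_0)w(X_t)\exp\{-\int_0^t(Lw/w)(X_v)\dd v\}$, which is invariant under time
reversal. So $\Pb'\in{\cal P}$. As $\tau\to0$ we have $w\to r$ in $L^2(\pi)$,
and therefore $\|\pi'-\rho\|\to0$. This gives the first property.

Let ${\cal K}(t)$ be the relative entropy on ${\cal F}_t$ of $\tilde\Pb$ with
respect to the new diffusion started from $\rho_0$. It is nonnegative and
nondecreasing, and
$$
{\cal K}(t)\le H-\KL(\rho_0|\pi)+\rho_0(\ln w)-\rho_t(\ln w)
+\int_0^t\rho_v\Bigl(\frac{Lw}{w}\Bigr)\dd v .
$$
We have $\rho_0(\ln w)-\KL(\rho_0|\pi)\le\ln\pi(w)=\ln\pi(r)\le0$. Integrate
over $t\in[U-1,U]$ and put $\rho^*=\int_{U-1}^U\rho_t\,\dd t$. This gives
$$
{\cal K}(U-1)\le H-\rho^*(\ln w)+U'\rho\Bigl(\frac{Lw}{w}\Bigr).
$$
The last term is not positive, because $J_\tau$ is a contraction of $L^2(\pi)$
and
$$
\tau\rho\Bigl(\frac{Lw}{w}\Bigr)=\pi\Bigl(\frac{(w-r)r^2}{w}\Bigr)
=\pi\bigl((w-r)r\bigr)-\pi\Bigl(\frac{r(w-r)^2}{w}\Bigr)\le0 .
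$$
As $\tau\to0$, the quantity $-2\rho^*(\ln w)$ tends to
$$
-\rho^*(\ln r^2)=\KL(\rho^*|\rho)-\KL(\rho^*|\pi)
\le\int_{U-1}^U\ln\frac1{\kappa(t)}\,\dd t=1+\ln U' .
$$
The inequality holds because $\rho^*$ and $\rho$ are mixtures of the same
family $(\rho_t)$, so their relative entropy is at most that of the mixing
laws. Thus ${\cal K}(U-1)\le H+1+\ln T$ for small $\tau$.

Let $G=F-\ln\Ex_{\Pb'}(e^F|{\cal F}_s)$. Then $|G|\le\osc F$. The chain rule
and the variational inequality for the entropy give
$$
\Ex_{\tilde\Pb}G(X_{t+\cdot})\le{\cal K}(t+s+h)-{\cal K}(t+s).
$$
The integral of the right side against $\kappa$ over $0\le t\le U-1-s-h$ is at
most $h{\cal K}(U-1)/U'$. The remaining values of $t$ have weight at most
$(s+h+1)/U'$. Replacing $\tilde\Pb$ by $\Pb(\cdot|B)$ costs at most
$\eta\osc F$. This proves \eqref{tilt}. \qed

{\bf Proof of Proposition \ref{P1}.} Divide $[0,1]$ into $\lceil T\rceil$ equal
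intervals. This divides $[0,1]^{2k}$ into $M_T$ {\it cells}. Fix
$\Pb\in{\cal P}$, let $\hat m=(\hat m_1,\ldots,\hat m_k)$, and put
$H=\ln(M_T/\varepsilon)$. The cells $C$ with $\Pb(\hat m\in C)<e^{-H}$ have
total probability at most $\varepsilon$. So it suffices to show that
$\Delta_T\le c_\varepsilon(T)$ on $B=\{\hat m\in C\}$ when $\Pb(B)\ge e^{-H}$.

Take $\Rb$ and $\Pb'$ from Lemma~\ref{L1} and put $H'=H+1+\ln T$. Intervals are
convex and $x/(1+x)$ is monotone, so $(m_j(\Rb))_{j\le k}\in C$. Apply
\eqref{tilt} with $s=0$, $h=j$ and $F=\lambda\Phi_j$, $\lambda\in\RR$. By
Hoeffding's lemma,
\begin{equation}\label{hoef}
\ln\Ex_{\Pb'}(e^{\lambda\Phi_j}|{\cal F}_0)\le
\lambda\Ex_{\Pb'}(\Phi_j|{\cal F}_0)+\lambda^2/8 .
\end{equation}
Optimizing in $\lambda$ and using $U'\ge T/2$, we obtain
$$
|\Ex_\Rb\Phi_j-\Ex_{\Pb'}\Phi_j|\le\sqrt{\frac{jH'}{T}}+\frac{2j+2}{T}+2\eta .
$$
Also $|\Ex_\Rb\Psi_j-\Ex_{\Pb'}\Psi_j|\le\eta\sup_{|x|\le k}\tr a(x)$. The sides
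of $C$ are at most $1/T$. Letting $\eta\to0$, we find that on $B$
$$
\Delta_T\le\sum_{j\ge1}2^{-j}\Bigl[2jH'+\frac{2(2j+3)^2+1}{T}\Bigr]
=4H'+\frac{115}{T}\le c_\varepsilon(T).
$$
\qed

\section{Consistency}

\begin{proposition}\label{P2}
Let $d\ge1$, and let $\Qb$ satisfy ${\cal A}$ with $D(\Qb)>0$. Then
$\Delta_T/T$ converges $\Qb$-a.s. to a positive constant. In particular,
$\psi_T=1$ for all large $T$, $\Qb$-a.s.
\end{proposition}

We have to describe the possible limits of sequences from ${\cal P}$. The
analytic tool is the next lemma. Let $\gamma_s$ be the density of
${\cal N}(0,sI)$.

\begin{lemma}\label{L2}
Let $\mu$ be a finite nonnegative measure on $\RR^d$. Let $\nu=(\nu_{ij})$ and
$\lambda=(\lambda_i)$ be finite matrix and vector measures such that
$\partial_i\mu=\sum_j\partial_j\nu_{ij}+\lambda_i$ for $i=1,\ldots,d$. Then for
all $s,\alpha>0$
$$
\|\mu-\mu*\gamma_{2s}\|\le2\alpha\|\mu\|+\frac{4d+6}{\alpha}
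\bigl(\|\nu\|+\sqrt s\,\|\lambda\|\bigr).
$$
\end{lemma}

{\bf Proof.} We use the stopping argument of the weak type inequality for
martingale transforms \cite{Bu}. Let $\mu\ne0$. By convolving with
$\gamma_\delta$ and letting $\delta\to0$ at the end, we may suppose that
$\mu>0$, $\nu$ and $\lambda$ are bounded smooth functions with bounded
derivatives. Let $w$ be a Wiener process starting at $x$. For $0\le t\le s$
consider the martingales
$$
M_t=(\mu*\gamma_{s-t})(w_t),\qquad
N_t=\bigl((\nu,\sqrt s\,\lambda)*\gamma_{s-t}\bigr)(w_t).
$$
The equation for $\nabla\mu$ implies
$$
\dd\langle M\rangle_t\le2d\;\dd\langle N\rangle_t+2s^{-1}|N_t|^2\,\dd t,
$$
where $\langle N\rangle$ is the sum of the quadratic variations of the
coordinates. We claim that, with $\ell=\alpha M_0$,
\begin{equation}\label{weak}
\Pr\{|M_s-M_0|>\ell\}\le(2d+3)\,\Ex|N_s|/\ell .
\end{equation}
This is trivial if $|N_0|\ge\ell$. Otherwise let $\tau$ be the first time at
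which $|N_t|=\ell$, or $\tau=s$ if there is none. Then
$\Pr\{\tau<s\}\le\Ex|N_s|/\ell$ by Doob's inequality, and
$$
\Ex(M_\tau-M_0)^2\le(2d+2)\Ex|N_\tau|^2\le(2d+2)\,\ell\,\Ex|N_s| .
$$
Chebyshev's inequality gives \eqref{weak}. Since $M_s\ge0$ and $\Ex M_s=M_0$,
$$
\Ex|M_s-M_0|=2\Ex(M_0-M_s)_+\le2\alpha M_0+(4d+6)\,\Ex|N_s|/\alpha .
$$
Integrate in $x$. The left side becomes
$\iint|\mu(y)-\mu*\gamma_s(x)|\gamma_s(y-x)\,\dd x\,\dd y$, which is at least
$\|\mu-\mu*\gamma_{2s}\|$. The right side is at most the stated bound. \qed

The next lemma is the central step. Consistency needs only the case
$\Rb_n=\Pb_n$, $c=0$. The general case is used in Section~4.

\begin{lemma}\label{L3}
Let $\Qb$ satisfy ${\cal A}$ and let $0\le c<\infty$. Let $\Pb_n\in{\cal P}$
have diffusion matrices $a_n$ and invariant laws $\pi_n$. Let $\Rb_n$ be laws
of continuous processes with $A_t=a_n(X_t)$. Suppose that
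\begin{itemize}
\item[(a)] $\Ex_{\Rb_n}\Phi_j\to\Ex_\Qb\Phi_j$ and
$\Ex_{\Pb_n}\Psi_j\to\Ex_\Qb\Psi_j$ for every $j$;
\item[(b)] $\|\Rb_n(X_s\in\cdot)-\pi_n\|\to0$ for every $s\ge0$;
\item[(c)] for all $s\ge0$, $h>0$ and every bounded measurable function $F$ of
finitely many values $Y_t$, $t\le s+h$,
$$
\limsup_n\Ex_{\Rb_n}\bigl[F-\ln\Ex_{\Pb_n}(e^F|{\cal F}_s)\bigr]\le ch .
$$
\end{itemize}
Then $D(\Qb)\le c$.
\end{lemma}

{\bf Proof.} All fixed observation times below are rational. The operators
$L,\Gamma,P_t,J_t$ are those of $\Pb_n$, and $\pi$ is the law of $X_0$ under
$\Qb$.

\medskip
{\it Step 1. Preliminary limits.} By (a), the finite-dimensional distributions
of $Y$ under $\Rb_n$ converge weakly to those under $\Qb$. By (b), the law of
$Y_0$ under $\Pb_n$ has the same limit as under $\Rb_n$. The function
$\Psi_j\wedge M$ is bounded and lower semicontinuous. Hence (a) yields
\begin{equation}\label{ui}
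\limsup_n\Ex_{\Pb_n}(\Psi_j-M)_+\le\Ex_\Qb(\Psi_j-M)_+\longrightarrow0,
\qquad M\to\infty .
\end{equation}
From (c) with $s=0$, (b) and the inequality \eqref{hoef} we get, for continuous
$\Phi$ with values in $[0,1]$,
\begin{equation}\label{two}
\limsup_n\bigl|\Ex_{\Pb_n}\Phi(Y_0,Y_t)-\Ex_\Qb\Phi(Y_0,Y_t)\bigr|\le\sqrt{ct/2}.
\end{equation}

Let $\varphi\in C_c^\infty$. Under $\Qb$ the integrands in It\^o's formula for
$\varphi(X_t)$ are stationary, measurable and square integrable, hence
continuous in $L^2$. So the following hold in $L^2(\Qb)$ as $h\to0$:
\begin{align}
\Ex_\Qb(\delta_h\varphi\,|\,X_t,t\le0)&=
h\bigl[\beta_0\cdot\nabla\varphi(X_0)+\tfrac12\tr(A_0\nabla^2\varphi(X_0))\bigr]+o(h),
\label{e1}\\
\delta_h\varphi&=\nabla\varphi(X_0)\cdot A_0^{1/2}(W_h-W_0)+o(\sqrt h).\label{e2}
\end{align}
In particular $(\delta_h\varphi)^2/h$ is uniformly integrable as $h\to0$, and
$\Ex_\Qb|\delta_h\varphi|^3=o(h)$.

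\medskip
{\it Step 2. The correctors are small.} We show that for
$\varphi\in C_c^\infty$
\begin{equation}\label{corr}
\lim_{t\to0}\limsup_n\pi_n\bigl(\Gamma(\varphi-J_t\varphi)\bigr)=0 .
\end{equation}
For $z>0$ we have
$$
\frac{z^2}{(1+z)^2}\le\frac z{2+z}\le1-\frac{1-e^{-z}}z,\qquad
\frac{z^2}{(1+z)^2}\le1-e^{-z}.
$$
By \eqref{ibp} and the spectral theorem for $-tL$, these inequalities give
\begin{align}
\pi_n\bigl(\Gamma(\varphi-J_t\varphi)\bigr)&\le
\pi_n(\Gamma(\varphi))-t^{-1}\Ex_{\Pb_n}(\delta_t\varphi)^2,\label{s1}\\
\pi_n\bigl((g-J_tg)^2\bigr)&\le\tfrac12\Ex_{\Pb_n}(\delta_tg)^2
\quad\hbox{for bounded }g.\label{s2}
\end{align}
By \eqref{ui}, $\pi_n(\Gamma(\varphi))$ tends to
$q=\Ex_\Qb[\nabla\varphi(X_0)\cdot A_0\nabla\varphi(X_0)]$. By \eqref{two},
$$
\liminf_nt^{-1}\Ex_{\Pb_n}(\delta_t\varphi)^2\ge
\Ex_\Qb\bigl[t^{-1}(\delta_t\varphi)^2\wedge M\bigr]-M\sqrt{ct/2}.
$$
Let $t\to0$ and then $M\to\infty$. By \eqref{e2} the right side tends to $q$.
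So \eqref{s1} implies \eqref{corr}.

\medskip
{\it Step 3. No variable is hidden in the position.} Call a sequence of
measurable functions $g_n:\RR^d\to[0,1]$ {\it slow} if
$$
\lim_{t\to0}\limsup_n\Ex_{\Pb_n}(\delta_tg_n)^2=0 .
$$
Products of slow sequences are slow. If $\theta$ is continuous with values in
$[0,1]$, then $\theta(a_n)$ is slow, by \eqref{two} and the stochastic
continuity of $A_t$ under $\Qb$. If $0\le\phi\le1$ and $h>0$, then
$g_n=P_h\phi$ is slow, since the spectral theorem gives
$\Ex_{\Pb_n}(\delta_tg_n)^2\le t/h$. We claim that every slow sequence satisfies
\begin{equation}\label{equi}
\lim_{s\to0}\limsup_n\|g_n\pi_n-(g_n\pi_n)*\gamma_{2s}\|=0 .
\end{equation}

Fix $\eta\in(0,1)$. Since $A_0$ is positive definite, we can choose
$\chi\in C_c^\infty$ with $0\le\chi\le1$, finitely many positive definite
matrices $b_l$, and continuous functions $\theta_l\ge0$ with
$\sum_l\theta_l\le1$, so that
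$$
\theta_l(b)=0\ \hbox{ if }\ |I-bb_l^{-1}|>\eta,\qquad
\Ex_\Qb\,\chi(X_0)\sum_l\theta_l(A_0)>1-\eta .
$$
Put $\mu_{n,l}=\chi g_n\theta_l(a_n)\pi_n$. For large $n$ we have
$\|g_n\pi_n-\sum_l\mu_{n,l}\|\le\eta$.

Fix $l$ and write $f_n=g_n\theta_l(a_n)$, a slow sequence. Take
$\varphi_i\in C_c^\infty$ equal to the $i$th coordinate of $b_l^{-1}x$ near the
support of $\chi$. Put
$$
u=\chi J_tf_n,\qquad v_i=J_t\varphi_i .
$$
Apply \eqref{ibp} to $\zeta u$ and $v_i$, where $\zeta\in C_c^\infty$ is
arbitrary. The result is the identity of distributions
$$
\dv(u\,a_n\nabla v_i\,\pi_n)=\lambda_i,\qquad
\lambda_i:=\bigl[2uLv_i+\Gamma(u,v_i)\bigr]\pi_n .
$$
For fixed $t$, the norm $\|\lambda\|$ is bounded in $n$. Indeed, $J_tf_n$,
$v_i$, $LJ_tf_n$ and $Lv_i$ are bounded uniformly in $n$. So
$\pi_n(\Gamma(J_tf_n))$ and $\pi_n(\Gamma(v_i))$ are bounded by \eqref{ibp},
and $\pi_n(\Gamma(\chi))$ is bounded by (a).

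Let ${\bf e}_i$ be the $i$th unit vector. Then
$\partial_i\mu_{n,l}=\dv\nu_i+\lambda_i$, where
\begin{align*}
\nu_i&=\mu_{n,l}\,{\bf e}_i-u\,a_n\nabla v_i\,\pi_n\\
&=\bigl[\chi f_n(I-a_nb_l^{-1}){\bf e}_i
+\chi(f_n-J_tf_n)a_nb_l^{-1}{\bf e}_i
+u\,a_n\nabla(\varphi_i-v_i)\bigr]\pi_n .
\end{align*}
The first terms, taken together for $i=1,\ldots,d$, contribute at most
$\eta\|\mu_{n,l}\|$ to $\|\nu\|$. The contribution of the second terms tends to
zero as $n\to\infty$ and then $t\to0$, by \eqref{s2}, slowness and \eqref{ui}.
The norm of the third term is at most
$$
\pi_n(\chi\tr a_n)^{1/2}\,\pi_n\bigl(\Gamma(\varphi_i-v_i)\bigr)^{1/2},
$$
which tends to zero in the same iterated limit by \eqref{corr}.

Apply Lemma~\ref{L2} to each $\mu_{n,l}$ with $\alpha=\sqrt\eta$, and sum over
$l$, using $\sum_l\|\mu_{n,l}\|\le1$. Let $n\to\infty$, then $s\to0$, and then
$t\to0$. The iterated upper limit in \eqref{equi} is at most
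$2\eta+(4d+8)\sqrt\eta$. As $\eta$ is arbitrary, \eqref{equi} follows.

Suppose now that $g_n$ is slow and $g_n\pi_n\to g\pi$ weakly, with $0\le g\le1$.
By Scheff\'e's lemma, $(g_n\pi_n)*\gamma_{2s}$ converges in total variation for
each $s$. By \eqref{equi}, the sequence $g_n\pi_n$ is Cauchy in total
variation, so it converges to $g\pi$ in that norm. This applies also to
$g_n=1$. Therefore
\begin{equation}\label{strong}
\|\pi_n-\pi\|\to0,\qquad\pi_n(|g_n-g|)\to0 .
\end{equation}

\medskip
{\it Step 4. The covariance is a function of the position.} Take
$g_n=\theta(a_n)$ with $\theta$ continuous and $0\le\theta\le1$. Then
$g(X_0)=\Ex_\Qb(\theta(A_0)|X_0)$. By \eqref{strong},
$$
\Ex_\Qb\theta(A_0)^2=\lim_n\pi_n(g_n^2)=\pi(g^2).
$$
So $\theta(A_0)=g(X_0)$ a.s. As $\theta$ is arbitrary, $A_0=a(X_0)$ for a
measurable function $a$.

\medskip
{\it Step 5. Passage to the limit in the entropy.} Fix $h>0$. Along a
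subsequence, the laws of $(X_0,X_h)$ under $\Pb_n$ converge weakly to a
symmetric law $\Pi(\dd x,\dd y)=\pi(\dd x)K(x,\dd y)$. If $\phi$ is continuous
with values in $[0,1]$, then \eqref{strong} gives
$\pi_n(|P_h\phi-K\phi|)\to0$.

Let $Z=(X_{t_1},\ldots,X_{t_l})$ with $0\le t_1<\dots<t_l=s$. Consider
$$
F=F(Z,X_{s+h})=\ln\sum_iq_i(Z)\phi_i(X_{s+h}),
$$
where $(q_i)$ is a finite continuous partition of unity and the $\phi_i$ are
continuous with values in $[\delta,1]$ for some $\delta>0$. Then
$$
\Ex_{\Pb_n}(e^F|{\cal F}_s)=\sum_iq_i(Z)P_h\phi_i(X_s).
$$
By (b) we may replace $P_h\phi_i$ by $K\phi_i$ in (c). The law of $X_s$ under
$\Rb_n$ tends to $\pi$ in total variation. So we may approximate $K\phi_i$ in
$L^1(\pi)$ by continuous functions with values in $[\delta,1]$ and use the weak
convergence of $\Rb_n$. With Jensen's inequality this gives
$$
\Ex_\Qb F-\ln\Ex_\Qb\int e^{F(Z,y)}K(X_s,\dd y)\le ch .
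$$
Up to an additive constant, every bounded continuous function is a bounded
pointwise limit of such $F$. By the variational formula, the relative entropy
of the $\Qb$-law of $(Z,X_{s+h})$ with respect to
$\Qb(Z\in\dd z)K(z_l,\dd y)$ is at most $ch$.

By stationarity we now shift the times so that $t_1<\dots<t_l=0$. Let $\Qb_h$
be the law of $(Z,X_h)$ and $\Pi_h$ the law of $(X_0,X_h)$ under $\Qb$. Let
$\Qb_h^\circ$ be the law under which $Z$ and $(X_0,X_h)$ keep their
distributions, while $Z$ and $X_h$ are independent given $X_0$. The chain rule
turns our bound into
\begin{equation}\label{split}
\KL(\Qb_h|\Qb^\circ_h)+\KL(\Pi_h|\Pi)\le ch .
\end{equation}
From here on we use nothing about $\Pi$ except its symmetry.

\medskip
{\it Step 6. The limit $h\to0$.} We bound both terms of \eqref{split} by the
inequality $\KL(\mu|\mu')\ge\mu(F)-\mu'(e^F-1)$.

Let $G=G(Z)$ be a bounded vector which vanishes for $|X_0|>R$ and satisfies
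$\Ex_\Qb(G|X_0)=0$. Let $\xi\in C_c^\infty(\RR^d;\RR^d)$ be supported in
$\{|x|\le R\}$. Let $\varphi\in C_c^\infty(\RR^d;\RR^d)$ satisfy
$\varphi(x)=x$ for $|x|\le R+1$.

For the first term take $F=G\cdot\delta_h\varphi$. By \eqref{e1}, its mean
under $\Qb_h$ is $h\Ex_\Qb G\cdot\beta_0+o(h)$. Under $\Qb_h^\circ$ its mean is
zero and its third absolute moment is $o(h)$. By \eqref{e2} and Step~4, its
second moment under $\Qb_h^\circ$ is $h\Ex_\Qb G\cdot a(X_0)G+o(h)$. Hence
$$
\liminf_{h\to0}h^{-1}\KL(\Qb_h|\Qb_h^\circ)\ge
\Ex_\Qb\bigl[G\cdot\beta_0-\tfrac12G\cdot a(X_0)G\bigr].
$$
For the second term take $F=\ln(1+\tanh f)$, where
$$
f=\tfrac12\bigl(\xi(X_0)+\xi(X_h)\bigr)\cdot\delta_h\varphi
=\xi(X_0)\cdot\delta_h\varphi+\tfrac12\delta_h\xi\cdot\delta_h\varphi .
$$
The function $f$ is antisymmetric in $(X_0,X_h)$, so $\Pi(e^F-1)=0$. Also
$F=f-\ln\cosh f\ge f-f^2/2$. Put $\bar\beta(X_0)=\Ex_\Qb(\beta_0|X_0)$ and
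$$
\Lambda(\xi)=\pi\bigl(\xi\cdot\bar\beta+\tfrac12\tr(a\nabla\xi)\bigr).
$$
By \eqref{e1} and \eqref{e2},
$$
\liminf_{h\to0}h^{-1}\KL(\Pi_h|\Pi)\ge\Lambda(\xi)-\tfrac12\pi(\xi\cdot a\xi).
$$
Thus \eqref{split} implies
\begin{equation}\label{var}
\Ex_\Qb\bigl[G\cdot(\beta_0-\bar\beta(X_0))-\tfrac12G\cdot a(X_0)G\bigr]
+\Lambda(\xi)-\tfrac12\pi(\xi\cdot a\xi)\le c .
\end{equation}

Bounded functions of finitely many past values are dense among the square
integrable functionals of the past. After centering them given $X_0$, we can let
$G$ tend in $L^2$ to $a(X_0)^{-1}(\beta_0-\bar\beta(X_0))$ on the event
$\{|X_0|+|a(X_0)|+|a(X_0)^{-1}|\le R\}$, with $G=0$ off this event. Then let
$R\to\infty$. The first term of \eqref{var} becomes
$$
D_1=\tfrac12\Ex_\Qb\bigl|a(X_0)^{-1/2}(\beta_0-\bar\beta(X_0))\bigr|^2 .
$$
So $D_1\le c$, and $\Lambda(\xi)^2\le2(c-D_1)\,\pi(\xi\cdot a\xi)$ for all $\xi$.
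By the Riesz theorem, $\Lambda(\xi)=\pi(\xi\cdot v)$ for a vector field $v$
with $\frac12\pi(v\cdot a^{-1}v)\le c-D_1$. It is locally $\pi$-integrable by
the Cauchy-Schwarz inequality. This means that \eqref{db} holds with
$S_*=\bar\beta-v$. Finally, $\beta_0-\bar\beta(X_0)$ is centered given $X_0$, so
$$
D(\Qb)=D_1+\tfrac12\pi(v\cdot a^{-1}v)\le c .
$$
\qed

{\bf Proof of Proposition \ref{P2}.} By the ergodic theorem,
$\hat m_j\to m_j(\Qb)$ a.s. for each $j$. All coordinates lie in $[0,1]$, so
$$
\frac{\Delta_T}{T}\longrightarrow
\inf_{\Pb\in{\cal P}}\sum_{j\ge1}2^{-j}|m_j(\Qb)-m_j(\Pb)|^2\qquad\hbox{a.s.}
$$
Suppose that this infimum is zero, and take a minimizing sequence $\Pb_n$. The
conditions of Lemma~\ref{L3} hold with $\Rb_n=\Pb_n$ and $c=0$; condition (c)
is Jensen's inequality. Hence $D(\Qb)=0$, a contradiction. The last assertion
follows from $c_\varepsilon(T)=o(T)$. \qed

\section{GoF test with optimal exponent}

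We keep the vector $\hat m$ and the cells from the proof of
Proposition~\ref{P1}. For each cell $C$ define the number
$$
{\cal L}_T(C)=\sup_{\Pb\in{\cal P}}\Pb(\hat m\in C),
$$
which is the maximized likelihood of the rounded statistic. Let $C_T$ be the
cell containing the observed $\hat m$, and put
$$
p_T=\min\{1,\ M_T\,{\cal L}_T(C_T)\}.
$$
The test rejects $\mathscr H_0$ when $p_T\le\varepsilon$.

\begin{proposition}\label{P3}
Let $d\ge1$.
\begin{itemize}
\item[(i)] $\Pb(p_T\le\varepsilon)\le\varepsilon$ for all $\Pb\in{\cal P}$,
$T\ge10$ and $\varepsilon\in(0,1)$.
\item[(ii)] If $\Qb$ satisfies ${\cal A}$, then
$\limsup_{T\to\infty}T^{-1}\ln p_T\le-D(\Qb)$, $\Qb$-a.s.
\item[(iii)] Suppose also that $D(\Qb)<\infty$ and that $a,S_*,\pi$ in
\eqref{db} are the coefficients and the invariant law of some
$\Pb_*\in{\cal P}$. Let $p'_T$ be any statistics such that
$\Pb_*(p_T'\le\varepsilon)\le\varepsilon$ for all $\varepsilon$. Then
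$\Qb(p'_T\le e^{-cT})\to0$ for every $c>D(\Qb)$.
\end{itemize}
\end{proposition}

Under the conditions of (iii), $T^{-1}\ln p_T\to-D(\Qb)$ in probability, and
the test is optimal in the sense of Bahadur \cite{Ba}. Ignorance of both
coefficients and of the alternative then costs nothing in the exponent.

\medskip
{\bf Proof.} (i) The event $\{p_T\le\varepsilon\}$ is a union of at most $M_T$
events $\{\hat m\in C\}$, each of probability at most $\varepsilon/M_T$.

(ii) Fix a trajectory along which $\hat m_j\to m_j(\Qb)$ for all $j$. Suppose
that $\limsup T^{-1}\ln p_T>-c$ for some finite $c>0$. It suffices to show that
$D(\Qb)\le c$. Since $\ln M_T=o(T)$, there are $T_n\to\infty$ and laws in
${\cal P}$ under which the events $B_n=\{\hat m\in C_{T_n}\}$ have probability
at least $e^{-cT_n}$. Here the cells $C_{T_n}$ are fixed by our trajectory. Let
$a_n$ be the diffusion matrices of these laws, and let
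$k_n=\lceil\log_2T_n\rceil$.

Apply Lemma~\ref{L1} with $H=cT_n$ and with $\eta_n$ so small that
$$
\eta_n\Bigl(1+\sup_{|x|\le k_n}\tr a_n(x)\Bigr)\to0 .
$$
We obtain laws $\Rb_n$ and $\Pb_n\in{\cal P}$. The vector
$(m_j(\Rb_n))_{j\le k_n}$ lies in $C_{T_n}$, so $m_j(\Rb_n)\to m_j(\Qb)$. By the
choice of $\eta_n$, we have $\Ex_{\Pb_n}\Psi_j-\Ex_{\Rb_n}\Psi_j\to0$. This is
condition (a) of Lemma~\ref{L3}. Condition (b) follows from Lemma~\ref{L1} and
the bound $\int|\kappa(t-s)-\kappa(t)|\,\dd t\le2s/U'$. Condition (c) follows
from \eqref{tilt}. Hence $D(\Qb)\le c$.

(iii) This is the usual change of measure. Put
$$
u_t=a(X_t)^{-1/2}(\beta_t-S_*(X_t)),\qquad
\ell_T=\int_0^Tu_t\cdot\dd W_t+\frac12\int_0^T|u_t|^2\dd t .
$$
Then $\ell_T/T\to D(\Qb)$ in $\Qb$-probability. Apply Girsanov's theorem up to
the time when $\int|u_t|^2\dd t$ reaches $m$, use the uniqueness of the weak
solution for $\Pb_*$, and let $m\to\infty$. This gives
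$\Ex_\Qb1_Be^{-\ell_T}\le\Pb_*(B)$ for $B\in{\cal F}_T$. So for
$D(\Qb)<c'<c$
$$
\Qb(p_T'\le e^{-cT})\le e^{(c'-c)T}+\Qb(\ell_T>c'T)\longrightarrow0 .
$$
\qed

\section{Discrete time observations}

Our statistics use $A_t$, which is read from the continuous record. No fixed
grid of observation times, however fine, can replace it.

\begin{proposition}\label{P4}
Let $d\ge3$. Let $\Qb$ be the law of the first $d$ coordinates $X$ of a
stationary reversible Markov process $Z$ with continuous paths in $\RR^{d'}$,
$d'\ge d$. Let $t_1<\dots<t_l$, and suppose that $(X_{t_1},\ldots,X_{t_l})$ has
a density under $\Qb$. If a test $\psi=\psi(X_{t_1},\ldots,X_{t_l})\in[0,1]$
satisfies $\sup_{\Pb\in{\cal P}}\Ex_\Pb\psi\le\varepsilon$, then
$\Ex_\Qb\psi\le\varepsilon$.
\end{proposition}

The proof combines the conducting wires of \cite{CS} with the device, used in
\cite{SP}, of coding a hidden variable in the position.

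\medskip
{\bf Proof.} {\it Approximation by finite chains.} Let $P_t$ be the semigroup
of $Z$ in $L^2$ of its invariant law. Let $E$ be the conditional expectation
given a finite partition of $\RR^{d'}$. The operator $E(P_\delta-I)E/\delta$
generates a stationary reversible chain $\xi_t$ on the classes of positive
measure. Refine the partition and then let $\delta\to0$. The semigroups
converge strongly to $P_t$. Choose a point in each class $i$ and let
$x_i\in\RR^d$ be its projection. We obtain a sequence of chains with
\begin{equation}\label{chain}
(x_{\xi_{t_1}},\ldots,x_{\xi_{t_l}})\Longrightarrow(X_{t_1},\ldots,X_{t_l}).
\end{equation}
The limit has a density. So the states $\xi_{t_1},\ldots,\xi_{t_l}$ are
distinct with probability tending to one.

\medskip
{\it Realization of a chain by diffusions.} Fix a chain with invariant law
$(p_i)$ and rates $q_{ij}$. Choose disjoint closed unit balls $O_i\subset\RR^d$
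with centers $y_i$. For each pair $i<j$ with $q_{ij}>0$, choose a smooth open
tube $O_{ij}$ which enters $O_i$ and $O_j$ transversally and meets no other
ball. As $d\ge3$, the tubes can have disjoint closures. Choose $c_{ij}>0$ so
that the minimum of $\frac12c_{ij}\int_{O_{ij}}|\nabla u|^2$, over functions
equal to $0$ on $O_{ij}\cap O_i$ and to $1$ on $O_{ij}\cap O_j$, is $p_iq_{ij}$.

Take smooth positive probability densities $f_m$ tending in $L^1$ to
$\sum_ip_i1_{O_i}/{\rm vol}(O_i)$. Take smooth positive functions $c_m$ such
that
\begin{itemize}
\item $c_m\ge c_{ij}$ on $O_{ij}$, and $c_m\to\infty$ locally uniformly in the
interior of the balls;
\item outside the balls, $c_m\to\sum c_{ij}1_{O_{ij}}$ boundedly and almost
everywhere.
\end{itemize}
We arrange that, outside a compact set, $c_m=f_m$ is a multiple of a Gaussian
density. The stationary diffusion $X^m$ with generator
$(2f_m)^{-1}\dv(c_m\nabla\,\cdot\,)$ then has its law in ${\cal P}$.

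Let $\phi_m$ be uniformly bounded functions which tend in measure on each $O_i$
to a constant $\phi(i)$. The resolvent $u_m=J_1\phi_m$ of $X^m$ is uniformly
bounded and minimizes
$$
\int(u-\phi_m)^2f_m\,\dd x+\frac12\int c_m|\nabla u|^2\,\dd x .
$$
The minima are bounded. So along a subsequence $u_m$ tends in measure on each
$O_i$ to a constant $u(i)$, and converges weakly in each $H^1(O_{ij})$. The
lower limit of the minima is at least
$$
\sum_ip_i(u(i)-\phi(i))^2+\sum_{i<j}p_iq_{ij}(u(i)-u(j))^2 .
$$
Conversely, take any constants on the balls and the optimal functions on the
tubes, and extend them to a bounded compactly supported function in
$H^1(\RR^d)$. On this function the functionals converge to the last expression.
Hence $u(\cdot)$ is the unique minimizer of that expression, which is the
resolvent of the chain applied to $\phi$.

By iteration, the same convergence holds for polynomials in $J_1$. It holds for
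$P_t$ too, because $P_t$ is a fixed continuous function of the self-adjoint
operator $J_1$, whose spectrum lies in $[0,1]$. By the Markov property,
\begin{equation}\label{labels}
\Pr\{X^m_{t_1}\in O_{i_1},\ldots,X^m_{t_l}\in O_{i_l}\}\longrightarrow
\Pr\{\xi_{t_1}=i_1,\ldots,\xi_{t_l}=i_l\}.
\end{equation}

\medskip
{\it Placing the balls.} Let $G_i$ be independent standard Gaussian vectors,
and let $\eta,r>0$. Suppose that the closed balls of radius $r$ about the
points $x_i+\eta G_i$ are disjoint; the probability of this tends to one as
$r\to0$. Then some smooth diffeomorphism of $\RR^d$ acts on each $O_i$ as
$y\mapsto x_i+\eta G_i+r(y-y_i)$. The image of $X^m$ has its law in ${\cal P}$,
so the mean of $\psi$ for it is at most $\varepsilon$.

Restrict this mean to the event that $X^m_{t_1},\ldots,X^m_{t_l}$ lie in
distinct balls, and average over the $G_i$. This replaces $\psi$ by its
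convolution $\psi_\eta$ with ${\cal N}(0,\eta^2I)$, a uniformly continuous
function. Let $r\to0$, use \eqref{labels}, and then use \eqref{chain}. We get
$\Ex_\Qb\psi_\eta\le\varepsilon$. Since the observed vector has a density,
$\Ex_\Qb\psi_\eta\to\Ex_\Qb\psi$ as $\eta\to0$. \qed

\section{Examples}

{\it Example 1.} {\bf Hidden coordinate.} Let $(X,Z)$ be the stationary
solution in $\RR^d\times\RR^d$ of
$$
\dd X_t=(\vartheta Z_t-X_t)\dd t+\dd W'_t,\qquad
\dd Z_t=(\vartheta X_t-Z_t)\dd t+\dd W''_t,
$$
where $0<|\vartheta|<1$ and the Wiener processes are independent. Only $X$ is
observed. It is time reversible, and it has the same invariant density and
quadratic variation as the Ornstein-Uhlenbeck process with
$S_*(x)=-(1-\vartheta^2)x$.

The conditional variance of a coordinate of $Z_0$ is $1/2$ given $X_0$. Given
the whole past of $X$, it is the positive root $\gamma$ of the Kalman-Bucy
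equation $\vartheta^2\gamma^2+2\gamma=1$. Hence
$$
D(\Qb)=\frac{d\,\vartheta^2}{2}\Bigl(\frac12-\gamma\Bigr)
=\frac d4\Bigl(\sqrt{1+\vartheta^2}-1\Bigr)^2 .
$$
By Proposition~\ref{P3} this exponent is attained and is optimal. For $d\ge3$
Proposition~\ref{P4} applies to the same alternative, so no valid test on a
fixed finite grid detects it.

\bigskip
{\it Example 2.} {\bf Rotation.} Let $d=2$ and
$\dd X_t=(\omega X_t^\perp-X_t)\dd t+\dd W_t$, where $x^\perp=(-x_2,x_1)$. The
process is Markov, but it is not reversible if $\omega\ne0$. Here $S_*(x)=-x$,
and the optimal exponent is $D(\Qb)=\omega^2/2$.

\bigskip
{\it Example 3.} {\bf Stochastic volatility.} Let
$\dd X_t=-X_t\dd t+v(Z_t)\dd W_t$. Here $Z$ is a stationary Ornstein-Uhlenbeck
process independent of $W$, and $v$ is a nonconstant continuous function with
values in $[1,2]$. Given $Z$, the vector $X_0$ is nondegenerate Gaussian, so
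$A_0$ is not a function of $X_0$. Thus $D(\Qb)=\infty$, and $p_T$ tends to zero
faster than any exponential.

\section{Discussion}

Step 6 of Lemma~\ref{L3} splits the exponent into two parts. The term $D_1$
measures memory, and the term with $v$ measures irreversibility. The EDF of the
position and the local time estimator, on which the tests of \cite{K} are
based, estimate only $\pi$. Together with $a$ they determine the reversible
model \eqref{db}. Our tests check the rest of the trajectory against that
model.

Both tests may be conservative, and both involve an optimization over
${\cal P}$ for which we give no algorithm. The results on power concern fixed
alternatives. We do not know whether a test valid on ${\cal P}$ can have
nontrivial power in all directions at distance $T^{-1/2}$.

The stationary start is used in Lemma~\ref{L1}. If the initial law has a
density at most $C$ with respect to the invariant law, then the level is at
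most $C\varepsilon$. For an arbitrary initial point we have no uniform bound.
Reversibility is essential in \eqref{s1}: an irreversible trend can speed the
process up and so mask the slowing caused by fine structure. Our arguments
therefore do not cover the hypothesis of all, possibly irreversible,
diffusions.

\begin{thebibliography}{99}

\bibitem{AFJ} A\"{\i}t-Sahalia, Y., Fan, J. and Jiang, J. (2010) Nonparametric
tests of the Markov hypothesis in continuous-time models. {\it Ann. Statist.}
38, 3129--3163.

\bibitem{Al} Allard, W.K. (1986) An integrality theorem and a regularity
theorem for surfaces whose first variation with respect to a parametric
elliptic integrand is controlled. {\it Proc. Sympos. Pure Math.} 44, 1--28.

\bibitem{Ba} Bahadur, R.R. (1971) {\it Some Limit Theorems in Statistics.}
SIAM, Philadelphia.

\bibitem{BR} Brutsche, J. and Rohde, A. Sharp adaptive and pathwise stable
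similarity testing for scalar ergodic diffusions. arXiv:2203.13776.

\bibitem{Bu} Burkholder, D.L. (1966) Martingale transforms. {\it Ann. Math.
Statist.} 37, 1494--1504.

\bibitem{CS} Camar-Eddine, M. and Seppecher, P. (2002) Closure of the set of
diffusion functionals with respect to the Mosco-convergence. {\it Math. Models
Methods Appl. Sci.} 12, 1153--1176.

\bibitem{CH} Chen, B. and Hong, Y. (2012) Testing for the Markov property in
time series. {\it Econometric Theory} 28, 130--178.

\bibitem{DK} Dachian, S. and Kutoyants, Yu.A. On the goodness-of-fit tests for
some continuous time processes. arXiv:0903.4642.

\bibitem{DR} De Philippis, G. and Rindler, F. (2016) On the structure of
${\cal A}$-free measures and applications. {\it Ann. of Math.} 184, 1017--1039.

\bibitem{DV} Donsker, M.D. and Varadhan, S.R.S. (1975) Asymptotic evaluation of
certain Markov process expectations for large time, I. {\it Comm. Pure Appl.
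Math.} 28, 1--47.

\bibitem{EM} Eriksson-Bique, S. and Murugan, M. (2025) On the energy image
density conjecture of Bouleau and Hirsch. Preprint.

\bibitem{FRT} Florens, J.-P., Renault, E. and Touzi, N. (1998) Testing for
embeddability by stationary reversible continuous-time Markov processes. {\it
Econometric Theory} 14, 744--769.

\bibitem{GT} Gilbarg, D. and Trudinger, N.S. (1983) {\it Elliptic Partial
Differential Equations of Second Order}, 2nd ed. Springer, Berlin.

\bibitem{HS} Hansen, L.P. and Scheinkman, J.A. (1995) Back to the future:
generating moment implications for continuous-time Markov processes. {\it
Econometrica} 63, 767--804.

\bibitem{HaSh} Hashin, Z. and Shtrikman, S. (1962) A variational approach to
the theory of the effective magnetic permeability of multiphase materials. {\it
J. Appl. Phys.} 33, 3125--3131.

\bibitem{Ho} Hoeffding, W. (1965) Asymptotically optimal tests for multinomial
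distributions. {\it Ann. Math. Statist.} 36, 369--401.

\bibitem{Ka} Karandikar, R.L. (1995) On pathwise stochastic integration. {\it
Stochastic Process. Appl.} 57, 11--18.

\bibitem{KV} Kipnis, C. and Varadhan, S.R.S. (1986) Central limit theorem for
additive functionals of reversible Markov processes and applications to simple
exclusions. {\it Comm. Math. Phys.} 104, 1--19.

\bibitem{Kr} Krylov, N.V. (1980) {\it Controlled Diffusion Processes.}
Springer, New York.

\bibitem{K} Kutoyants, Yu.A. (2009) On the goodness-of-fit testing for ergodic
diffusion processes. arXiv:0903.4550.

\bibitem{NN} Negri, I. and Nishiyama, Y. Goodness of fit test for ergodic
diffusion processes. arXiv:math/0701022.

\bibitem{NZ} Negri, I. and Zhou, L. On goodness-of-fit testing for ergodic
diffusion process with shift parameter. arXiv:1203.6547.

\bibitem{SP} Shah, R.D. and Peters, J. (2020) The hardness of conditional
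independence testing and the generalised covariance measure. {\it Ann.
Statist.} 48, 1514--1538.

\bibitem{SV} Stroock, D.W. and Varadhan, S.R.S. (1979) {\it Multidimensional
Diffusion Processes.} Springer, Berlin.

\bibitem{ZG} Zeitouni, O. and Gutman, M. (1991) On universal hypotheses testing
via large deviations. {\it IEEE Trans. Inform. Theory} 37, 285--290.

\bibitem{ZSLY} Zhou, Y., Shi, C., Li, L. and Yao, Q. Testing for the Markov
property in time series via deep conditional generative learning.
arXiv:2305.19244.

\end{thebibliography}

\end{document}
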